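# Corners in the shallows: the computational reach of gradient descent in kernel classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Belkin showed that gradient descent with a smooth kernel cannot approximate a non-smooth function in $L^2$ within polynomially many steps. Their motivation was classification. However, a classifier only needs the correct sign, and their theorem gives no lower bound on the classification error.

We show that the limitation persists for the classification error itself, and for every smooth convex margin loss. With an analytic kernel, a decision boundary that is learned to error $\epsilon$ in $\exp(\epsilon^{-o(1)})$ steps must be infinitely differentiable almost everywhere. With a Gaussian or Cauchy kernel and the square loss, a single corner forces at least $\exp(\epsilon^{-1/2+o(1)})$ steps.

For the logistic loss we find the exact cost of a corner. If one class is a polygon or an intersection of two halfspaces, the classification error after $t$ steps is $\exp(-(2+o(1))\sqrt{\log t})$, whatever the bandwidth, the angles and the density. The constant comes from a Monge–Ampère inequality for amoebas of plane curves.

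## 1 Introduction

Kernel machines can approximate essentially any function, but gradient descent may take a very long time to find the approximation. Ma and Belkin [MB17, Theorem 2] made this precise for the square loss and infinite data. If the kernel is $C^\infty$ and a target can be approximated within $\epsilon$ in $L^2$ in $\mathrm{poly}(1/\epsilon)$ steps, then its eigenfunction coefficients decay faster than any power. Under a growth condition on the eigenfunctions, the target is then $C^\infty$. Labels jump at class boundaries, so they concluded that kernel classification should be slow.

That conclusion needs a stronger theorem. The Heaviside function on the circle, their main example, is very hard to approximate in $L^2$, yet the first iterate already has the correct sign everywhere. Moreover, the logistic loss does not ask the predictor to be close to the labels at all. This paper closes both gaps in the same infinite-data setting.

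We first prove a smoothness theorem for classification (Theorem 1). For analytic kernels it replaces the $L^2$ error by the classification error, the square loss by any smooth convex margin loss, and the polynomial budget by $\exp(\epsilon^{-o(1)})$. It concludes that the decision boundary is infinitely differentiable almost everywhere. The budget cannot be raised to $\exp(\epsilon^{-c})$, and "almost" cannot be removed. A second version covers all $C^\infty$ kernels.

We then turn to the simplest exceptional point, a corner. For the iteration of [MB17] with a Gaussian or inverse multiquadric kernel, a corner keeps the classification error above $(\log t)^{-2-o(1)}$ (Theorem 2). By comparison, the theorem of [MB17] gives the bound $t^{-o(1)}$ along a subsequence, and only for the larger $L^2$ error.

The logistic loss does much better, but it is still not polynomial (Theorem 3). For polygons and intersections of two halfspaces, the number of steps needed to reach classification error $\epsilon$ is

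$$
\exp\Big(\big(\tfrac14+o(1)\big)\log^2(1/\epsilon)\Big).
$$

It is $\exp(\Theta(\log^2(1/\epsilon)))$ for every semialgebraic class with a corner, in every fixed dimension.

## 2 Gradient descent for shallow classifiers

**Data and kernels.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. After rescaling, $\Omega\subset\{|x|\le1/4\}$. Let $\mu$ be a probability measure on $\Omega$ whose density lies between two positive constants, and let $y:\Omega\to\{\pm1\}$ be measurable. We write $|E|$ for Lebesgue measure. Constants $c,C>0$ may depend on all fixed data.

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Let $\mathcal K$ be its integral operator on $L^2(\mu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We use three classes of kernels.

- $k$ is *smooth* if it is $C^\infty$ near $\Omega\times\Omega$. Then $\|f\|_{C^j(\Omega)}\le C_j\|f\|_{\mathcal H}$ for all $j$ [SC08, §4.3].
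- $k$ is *analytic* if every $f\in\mathcal H$ extends holomorphically to a fixed complex neighborhood $U$ of $\Omega$, with $\sup_U|f|\le C\|f\|_{\mathcal H}$.
- $k$ is *standard* if it is a Gaussian $e^{-|x-z|^2/\sigma^2}$ or an inverse multiquadric $(1+|x-z|^2/\sigma^2)^{-\beta}$, $\beta>0$. The Cauchy kernel is the case $\beta=1$.

Put $\Phi(n)=n\log n$ for the Gaussian and $\Phi(n)=n$ for inverse multiquadrics. The following routine estimates are proved in Appendix A.

**Lemma 1.** *A standard kernel is analytic and has the following properties for $n\ge2$.*

*(a) On balls of a fixed small radius, each $f\in\mathcal H$ is within $Ce^{-c\Phi(n)}\|f\|_{\mathcal H}$ of its Taylor polynomial of degree $n$.*

*(b) There is a function $w_n$, with $1/2\le w_n\le1$ on $\Omega$, such that $\|w_np\|_{\mathcal H}\le e^{C\Phi(n)}\sup_\Omega|p|$ for every polynomial $p$ of degree at most $n$.*

**Losses.** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, $\ell'$ is Lipschitz, and $\ell'(0)<0$. It is *one-sided* if in addition $\ell(z)=O(z^{-c})$ as $z\to+\infty$. The square loss $(1-z)^2/2$ is admissible. The logistic and squared hinge losses are one-sided. Define

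$$
\mathcal R(f)=\int\ell(yf)\,d\mu,\qquad \operatorname{err}(f)=\mu\{yf\le0\}.
$$

With $\kappa=|\ell'(0)|/\ell(0)$, convexity gives

$$
\operatorname{err}(f)\le\int(1-\kappa yf)_+\,d\mu\le\mathcal R(f)/\ell(0).\tag{1}
$$

**Gradient descent.** Fix $0<\eta\le1/(\lambda_1\operatorname{Lip}\ell')$. Set $f_0=0$ and $f_{t+1}=f_t-\eta\nabla\mathcal R(f_t)$, with the gradient taken in $\mathcal H$. For the square loss, $y-f_t=(I-\eta\mathcal K)^ty$, which is the iteration of [MB17]. We study

$$
T(\epsilon)=\min\{t:\operatorname{err}(f_t)\le\epsilon\}.
$$

We recall a standard estimate (see, e.g., [JT18]). The descent lemma gives $\eta\|\nabla\mathcal R(f_t)\|_{\mathcal H}^2\le2(\mathcal R(f_t)-\mathcal R(f_{t+1}))$. With convexity this yields, for every $h\in\mathcal H$,

$$
\|f_{t+1}-h\|_{\mathcal H}^2\le\|f_t-h\|_{\mathcal H}^2-2\eta\big(\mathcal R(f_{t+1})-\mathcal R(h)\big).
$$

Summing, we get

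$$
\|f_t\|_{\mathcal H}\le C\sqrt t,\qquad \mathcal R(f_t)\le\mathcal R(h)+\frac{\|h\|_{\mathcal H}^2}{2\eta t}.\tag{2}
$$

### 2.1 Gradient descent and the smoothness of the decision boundary

We use pointwise derivatives in the $L^1$ sense of Calderón and Zygmund [CZ61]. A function $\phi$ is *infinitely differentiable at* $x$ if for each $m$ there is a polynomial $P$ such that the mean of $|\phi-P|$ over the ball $B(x,\rho)$ is $o(\rho^m)$.

**Theorem 1.** *Suppose that $y=\operatorname{sign}(x_d-\phi(x'))$ almost everywhere on a cube $B'\times I\subset\Omega$, where $\phi:B'\to I$ is measurable. Let $\ell$ be admissible, and assume one of the following.*

*(a) $k$ is analytic, and for each $c>0$ we have $T(\epsilon)\le\exp(\epsilon^{-c})$ for all small $\epsilon$.*

*(b) $k$ is smooth, and $\mathcal R(f_t)=O(t^{-\alpha})$ for some $\alpha>0$.*

*Then $\phi$ is infinitely differentiable at almost every point.*

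The proof uses the following lemma, proved in Appendix B. Its constants depend only on $d$.

**Lemma 2.** *Let $p$ be a real polynomial of degree at most $D$, where $D\ge1$, and put $\psi(x')=\int_0^1\operatorname{sign}p(x',x_d)\,dx_d$. Let $0<\delta<1$. For all $x'\in[0,1]^{d-1}$ outside a set of measure $CD^C\delta$, the ball $B(x',\delta)$ lies in $[0,1]^{d-1}$, and $\psi$ extends holomorphically to the corresponding complex ball with $|\psi|\le CD$.*

*Proof of Theorem 1.* Rescale the cube to $[0,1]^d$ and fix an integer $N$. We claim that for all small $r=2^{-j}$ there is a piecewise polynomial $p_r$ on the grid of mesh $r$, of degree at most $1/r$, such that

$$
|\{\operatorname{sign}p_r\ne y\}|\le r^N.\tag{3}
$$

In case (b), take $t=\lceil r^{-(N+1)/\alpha}\rceil$. By (1), $\kappa yf_t\ge1/2$ outside a set of measure $Cr^{N+1}$. By (2), Taylor polynomials of degree $D$ approximate $f_t$ on the grid cubes within $C_D\sqrt t\,r^{D+1}$. This tends to zero for a large fixed $D$, which gives (3).

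In case (a), take $t=T(r^{N+1})$, so that $\log t\le r^{-1/2}$. Since $t$ is finite, $\nabla\mathcal R(0)\ne0$. Hence $\mathcal R(f_t)\le\mathcal R(f_1)<\ell(0)$, and so $\max_\Omega|f_t|\ge c$.

We now use Cartan's minimum modulus estimate. If $f\not\equiv0$ on $\Omega$ and $\sup_U|f|\le M\max_\Omega|f|$ with $M\ge e$, then

$$
\big|\{x\in\Omega:|f(x)|\le M^{-H}\max\nolimits_\Omega|f|\}\big|\le Ce^{-cH}\qquad(H>0).
$$

This is the one-variable estimate [Lev96, Lecture 11], applied along segments from a maximum point and integrated in polar coordinates. Taking $H=r^{-1/4}$, we find $|f_t|\ge\exp(-Cr^{-3/4})$ outside a set of measure $o(r^N)$. Taylor polynomials of degree $1/r$ have error at most $C\sqrt t\,(Cr)^{1/r}$ on the grid cubes, which is smaller than this lower bound. This proves (3).

Put $\psi_r(x')=\frac12\int_0^1(1-\operatorname{sign}p_r)\,dx_d$. By (3), $\|\phi-\psi_r\|_{L^1}\le r^N$. Apply Lemma 2 in each rescaled grid cube with $\delta=r^{A-1}$, where $A\ge3$ is a large integer depending only on $d$. For $x'$ outside a set of measure $r$, the function $\psi_r$ is then holomorphic and bounded by $C/r$ on the complex ball of radius $r^A$ about $x'$. By Borel–Cantelli, almost every $x'$ has this property for all small $r$.

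Given $m$, let $J=3m+1$ and $N=AJ+2Ad$, and fix such an $x'$. Put $\rho=r^{2A}$, and let $P_\rho$ be the Taylor polynomial of $\psi_r$ at $x'$ of degree $J-1$. The mean of $|\phi-P_\rho|$ over $B(x',\rho)$ is at most

$$
C(r^{AJ-1}+r^{N-2Ad})\le C\rho^{m+1/3}.
$$

Successive values of $\rho$ have a fixed ratio. So the coefficients of order $i$ of successive polynomials $P_\rho$ differ by $O(\rho^{m+1/3-i})$. Those with $i\le m$ converge at this rate, and the others are themselves $O(\rho^{m+1/3-i})$. The limiting polynomial of degree at most $m$ therefore has mean error $O(\rho^{m+1/3})$. ∎

**Remark 2.1 (Sharpness).** Take a standard kernel and a one-sided loss. If $y=\operatorname{sign}q$ for a polynomial $q$, then $h=t^{1/4}w_nq$ in (2) gives $\mathcal R(f_t)=O(t^{-c})$. The choice $q=x_2^3-x_1^4$ shows that exceptional points can occur, even with a polynomial budget.

Next let $y=\operatorname{sign}(x_d-\phi(x'))$ on $\Omega$, with $\phi\in C^s$. Jackson's theorem gives a polynomial $\phi_n$ of degree $n=O(\epsilon^{-1/s})$ within $\epsilon$ of $\phi$. The function $h=\epsilon^{-1}w_n\cdot(x_d-\phi_n)$ has risk $O(\epsilon^c)$. Thus $\log T(\epsilon)\le\epsilon^{-C/s}$ for small $\epsilon$, with $C$ independent of $s$. A $C^s$ function can be nowhere infinitely differentiable, so no single $c>0$ suffices in (a).

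## 3 Corners: the exact reach of gradient descent

Let $\chi(z_1,z_2)=-1$ if $z_1,z_2>0$, and $\chi=1$ otherwise. We say that $y$ *has a corner* at an interior point $x^\circ$ if $y=\pm\chi(\zeta_1,\zeta_2)$ almost everywhere near $x^\circ$, for some real analytic coordinates $\zeta=(\zeta_1,\dots,\zeta_d)$ centered at $x^\circ$. A *wedge* is an intersection of two non-parallel halfspaces. For $g$ analytic on a ball about the origin,

$$
\chi(z_1,z_2)\,g(z)\ge0\ \text{ a.e.}\quad\Longrightarrow\quad g\equiv0.\tag{4}
$$

Indeed, a nonzero $g$ has a single generic order of vanishing along $\{z_2=0\}$. It would have to be odd where $z_1>0$ and even where $z_1<0$.

**Remark 3.1 (Smooth kernels).** A corner forces $\mathcal R(f_t)\ge t^{-o(1)}$ for every smooth kernel and admissible loss. Suppose that $\mathcal R(f_t)\le t^{-\alpha}$ along a sequence, and put $r=t^{-\alpha/(d+1)}$. By (1) and (2), a Taylor polynomial of $f_t\circ\zeta^{-1}$ of fixed degree has the correct sign on all but a fraction $O(r)$ of $[-r,r]^d$. Rescale, normalize its coefficients and pass to a limit. The resulting polynomial contradicts (4).

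### 3.1 The square loss

**Theorem 2.** *Let $k$ be standard, let $\ell$ be the square loss, and let $y$ have a corner. Then*

$$
\operatorname{err}(f_t)\ge(\log t)^{-2-o(1)},\qquad T(\epsilon)\ge\exp\big(\epsilon^{-1/2+o(1)}\big).
$$

*Proof.* By (4), every iterate has positive error, so the first bound implies the second. Choose integers $n=n(t)$ with $\Phi(n)\sim\log t$. Fix $0<\delta<1/4$, and suppose that $\operatorname{err}(f_t)\le n^{-2-2d\delta}$ along a sequence $t\to\infty$. We magnify $f_t$ by the factor $n$ and derive a contradiction.

*Two properties of the iterate.* By (2) and Lemma 1(a), there is a polynomial $p$ of degree $O(n)$ with $|f_t-p|\le1/t$ on a small fixed cube $B$ centered at $x^\circ$. Since $\|f_t\|_{L^2(\mu)}\le1$, Nikolskii's inequality gives $\max_B|p|\le Cn^d$.

Also, $\|\mathcal K(y-f_t)\|_{\mathcal H}^2\le\sup_i\lambda_i(1-\eta\lambda_i)^{2t}\le C/t$, and $\int(y-f_t)h\,d\mu=\langle\mathcal K(y-f_t),h\rangle_{\mathcal H}$. Lemma 1(b) therefore gives $c_0>0$ and a weight $1/2\le w\le1$ such that, for polynomials $q$,

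$$
\Big|\int(y-f_t)\,wq\,d\mu\Big|\le t^{-1/4}\sup_\Omega|q|\qquad(\deg q\le c_0n).\tag{5}
$$

*Choice of the center.* Put $r=n^{-1+2\delta}$. Within the middle half of $B$, the set $\{\zeta_1=\zeta_2=0\}$ contains the centers of at least $cr^{2-d}$ disjoint balls of radius $r$. One of these balls, with center $x_0$, has misclassified measure at most $Cn^{-d-4\delta}=o(n^{-d})$.

Fix an integer $m>d/\delta$. Let $x_*$ maximize $(1+|p(x)|)(1+n|x-x_0|)^{-m}$ over $B$, and set

$$
A=1+|p(x_*)|,\qquad g_n(z)=p(x_*+z/n)/A.
$$

Then $(1+n|x_*-x_0|)^m\le A\le Cn^d$, so $|x_*-x_0|=o(r)$. Maximality also gives $|g_n(z)|\le(1+|z|)^m$ whenever $x_*+z/n\in B$.

*Passing to the limit.* For $\alpha>0$, take odd integers $j\sim\alpha n$ and define the polynomials

$$
S_n(z)=\prod_{i=1}^d\frac{\sin(j\arcsin(z_i/n))}{jz_i/n}.
$$

They have degree at most $dj$ and satisfy $|S_n(z)|\le C/(1+|z|)$ on $[-n,n]^d$. They converge locally uniformly on $\mathbb C^d$ to $S(z)=\prod_i\sin(\alpha z_i)/(\alpha z_i)$.

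The polynomial $g_nS_n^m$ has degree $O(n)$ and is uniformly bounded on $[-cn,cn]^d$. By the Bernstein–Walsh inequality it is at most $Ce^{C|z|}$ on $\mathbb C^d$. There are arbitrarily large tori $\{|z_1|=\dots=|z_d|=R\}$ on which $S$ has no zero. By the maximum principle, the $g_n$ are therefore locally bounded. Along a subsequence:

- $g_n$ converges to an entire function $g$, and $1/A\to\theta$, with $\theta+|g(0)|=1$.
- The density of $w\mu$ at $x_*+z/n$ converges weak-$*$ to a function $\nu(z)$ between two positive constants.
- For $i=1,2$, the function $n\zeta_i(x_*+z/n)$ converges to an affine function or to $\pm\infty$.

Thus $y(x_*+z/n)$ converges locally in measure to some $y_\infty$. This limit is either the label function of a wedge or the sign of an affine, possibly constant, function. By the choice of $x_0$, $y_\infty g\ge0$ almost everywhere.

Let $M=2(m+d+1)$, let $\omega$ be affine, and fix $z^0\in\mathbb R^d$. For small $\alpha$ we may apply (5) to $q(x_*+z/n)=\omega(z)S_n(z-z^0)^M$. Multiply the result by $n^d/A$. The part of the integral outside $B$ is $O(n^{d+1-M})$. Inside $B$, the rescaled integrand is at most $C(1+|z|)^{m+1-M}$. Hence

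$$
\int_{\mathbb R^d}(\theta y_\infty-g)\,\omega\,S(z-z^0)^M\,\nu\,dz=0.\tag{6}
$$

If $y_\infty$ labels a wedge, then $g=0$ by (4), so $\theta=1$. Taking $\omega=1$ and $z^0$ deep inside the wedge contradicts (6).

Otherwise $n|x_*-x_0|\to\infty$, so $\theta=0$ and $g\not\equiv0$. Take $\omega$ with $y_\infty=\operatorname{sign}\omega$. Then $g\omega>0$ almost everywhere, which again contradicts (6). ∎

### 3.2 General losses

**Theorem 3.** *Let $y$ have a corner.*

*(a) If $k$ is analytic and $\ell$ is admissible, then every $f\in\mathcal H$ with $\mathcal R(f)\le\epsilon$ satisfies*

$$
\log\|f\|_{\mathcal H}\ge\big(\tfrac18-o(1)\big)\log^2(1/\epsilon)\qquad(\epsilon\to0).
$$

*In particular, $\mathcal R(f_t)\ge\exp(-(2+o(1))\sqrt{\log t})$.*

*(b) If $k$ is standard, $\ell$ is one-sided, and one class is $\Omega\cap V$ with $V$ semialgebraic, then $\operatorname{err}(f_t)$ and $\mathcal R(f_t)$ are both $\exp(-\Theta(\sqrt{\log t}))$.*

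*(c) If in (b) the set $V$ is a wedge, or $d=2$ and $V$ is a simple polygon, then both are*

$$
\exp\big(-(2+o(1))\sqrt{\log t}\big).
$$

*Consequently $\log T(\epsilon)=(\frac14+o(1))\log^2(1/\epsilon)$.*

Both the lower and the upper bound are governed by the function

$$
W_a(r)=\frac1{2\pi}\int_{\mathbb R}\Big(\frac a{1+\theta^2}-r\Big)_+d\theta\qquad(a>0,\ r\ge0).
$$

It satisfies $W_a(0)=a/2$ and $W_a'(r)=-\pi^{-1}\sqrt{(a/r-1)_+}$, and it vanishes exactly for $r\ge a$. On the quadrant $Q=(0,\infty)^2$, the function $W_a(su)$ is $C^1$. Where $r=su<a$, its Hessian determinant is

$$
-\big(rW_a'(r)^2\big)'=\pi^{-2}.\tag{7}
$$

**Amoebas.** For a nonzero polynomial $p$ in two variables, the *Ronkin function* $N_p(s,u)$ is the mean of $\log|p|$ over the torus $\{|z_1|=e^{-s},|z_2|=e^{-u}\}$. It is convex. The *amoeba* $\mathcal A_p$ is the set of $(s,u)$ for which $p$ has a zero on this torus. Write $\partial v(E)$ for the set of subgradients of a convex function $v$ at points of $E$. Passare and Rullgård [PR04] (see also [MR01, Corollary 2]) proved that, for Borel sets $E\subset\mathbb R^2$,

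$$
|\partial N_p(E)|\ge\pi^{-2}\,|E\cap\mathcal A_p|.\tag{8}
$$

The link with corners is that, for $p$ with real coefficients,

$$
\prod_{\pm,\pm}p(\pm e^{-s},\pm e^{-u})<0\quad\Longrightarrow\quad(s,u)\in\mathcal A_p.\tag{9}
$$

To see this, suppose that $p$ has no zero on the torus. Its argument is then $j_1\theta_1+j_2\theta_2+\psi(\theta)$, with integers $j_1,j_2$ and a continuous periodic $\psi$. Since $p$ is real, $\psi(\theta)+\psi(-\theta)$ is a constant $2\pi m$ with $m\in\mathbb Z$. So $\psi=\pi m$ at each of the four real points. The four arguments add up to a multiple of $2\pi$, and the product is positive.

**Lemma 3 (Corner inequality).** *Let $L\to\infty$ along a sequence. Let $g=g_L$ be holomorphic on the unit bidisc and real at real points. Suppose that, for constants $\Lambda>0$ and $\tau\ge1$,*

$$
\sup|g|\le e^{(\Lambda+o(1))L^2},\qquad \int(1-\chi g)_+\le e^{-(1-o(1))L},\qquad |\{\chi g\le0\}|\le e^{-(\tau-o(1))L},
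$$

*where the last two conditions are on $(-1,1)^2$. Then $\Lambda\ge1/8$ and $\tau\le36\Lambda$. If $\Lambda=1/8$, then $\tau=1$.*

For $\tau=1$, the third hypothesis follows from the second.

*Proof.* To each $(s,u)\in Q$ associate the four real points $(\pm e^{-Ls},\pm e^{-Lu})$. The area element becomes $L^2e^{-L(s+u)}\,ds\,du$. Say that a property holds *mostly* on an open set if, on each compact subset, it fails on a set of measure $o(1)$.

Put $\Delta_\tau=\{(s,u)\in Q:s+u<\tau\}$. By the hypotheses, at all four points, $\chi g\ge1/2$ mostly on $\Delta_1$, and $\chi g>0$ mostly on $\Delta_\tau$.

*Step 1: a convex limit.* Let $p$ be the Taylor polynomial of $g$ of degree $n=\lceil L^2\rceil$ in each variable. Cauchy's estimates give $|p|\le e^{(\Lambda+o(1))L^2}$ on the bidisc. They also give $|g-p|\le e^{-cL^3}$ over each compact subset of $Q$. In particular, $p\ne0$. Set

$$
v_L(s,u)=L^{-2}N_p(Ls,Lu).
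$$

Let $q\ne0$ be a polynomial of degree at most $n$ in one variable. Compare $\log|q(\pm e^{-s})|$ with the mean of $\log|q|$ over $|z|=e^{-s}$. A root of modulus $e^{-s_0}$ contributes at most $-\log(1-e^{-|s-s_0|})$ to the absolute difference. The integral of the absolute difference over $s\in\mathbb R$ is therefore at most $\pi^2n/3$. Applying this in each variable in turn gives, for fixed $R$,

$$
\iint_{[0,R]^2}\Big|L^{-2}\log|p(\pm e^{-Ls},\pm e^{-Lu})|-v_L(s,u)\Big|\,ds\,du\le\frac{7nR}{L^3}\to0.\tag{10}
$$

The convex functions $v_L$ are at most $\Lambda+o(1)$ on $Q$. By (10), they are at least $-o(1)$ mostly on $\Delta_1$. Hence a subsequence converges locally uniformly to a finite convex function $v$, with $v\le\Lambda$ on $Q$ and $v\ge0$ on $\Delta_1$.

*Step 2: the Monge–Ampère inequality.* Over a compact subset of $\{v>0\}$, (10) gives $|g|\ge e^{cL^2}$ outside a set of measure $o(1)$. The area element there is at least $e^{-CL}$. The bound on $\int(1-\chi g)_+$ thus forces $\chi g>0$ mostly on $\{v>0\}$.

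By (10), $|p|>|g-p|$ mostly on $Q$. So $p$ has the sign of $\chi$ at all four points mostly on $O=\Delta_\tau\cup\{v>0\}$. The four values of $\chi$ have product $-1$. Therefore (8) and (9) give $|\partial v_L(E)|\ge\pi^{-2}|E|-o(1)$ for compact $E\subset O$. The sets $\partial v_L(E)$ eventually lie in any neighborhood of the compact set $\partial v(E)$. It follows that

$$
|\partial v(E)|\ge\pi^{-2}|E|\qquad\text{for compact, and hence for open, }E\subset O.\tag{11}
$$

*Step 3: comparison.* For $0<\theta<1$ and $\delta>0$, put

$$
w(s,u)=\theta W_{2\Lambda/\theta}(su)+\delta(1+s+u),\qquad G=\{v>w\}.
$$

We have $w>\Lambda$ near the axes and at infinity. So $G$ is open, has compact closure in $Q$, and lies in $\{v>0\}$.

Let $\omega$ be an affine function supporting $v$ at a point of $G$. Then $w-\omega$ is negative at that point and nonnegative on the boundary of $G$. It therefore has an interior minimum. This shows that $\partial v(G)\subset\nabla w(G)$.

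The gradient of $w$ is constant where $su\ge2\Lambda/\theta$. So (7) and the area formula give $|\nabla w(G)|\le\theta^2\pi^{-2}|G|$. By (11), $G$ is empty. Letting $\delta\to0$ and $\theta\to1$, we obtain

$$
v(s,u)\le W_{2\Lambda}(su).\tag{12}
$$

*Step 4: the critical case.* Suppose that $\Lambda\le1/8$. The point $z_0=(\sqrt{2\Lambda},\sqrt{2\Lambda})$ lies in the closure of $\Delta_1$, so $v(z_0)\ge0$. The right side of (12) vanishes at $z_0$ together with its gradient. Hence any affine function supporting $v$ at $z_0$ is identically zero, and $v\ge0$ on $Q$.

By (12), $v=0$ on $\{su>2\Lambda\}$. By (11), this open set cannot meet $\Delta_\tau$. Thus $1\le\tau^2\le8\Lambda$, which forces $\Lambda=1/8$ and $\tau=1$.

*Step 5: the general bound on $\tau$.* Being convex and bounded above, $v$ is nonincreasing in each variable. Convexity along the diagonal and $v(1/2,1/2)\ge0$ give $v\ge(1-\tau)\Lambda$ on $E=(\tau/4,\tau/2)^2$.

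Let $(-b_1,-b_2)$ be a subgradient at a point of $E$. Then $b_1,b_2\ge0$. The corresponding supporting plane is at most $\Lambda$ at the origin, so $b_1+b_2\le4\Lambda$. Now (11) gives $8\Lambda^2\ge\tau^2/(16\pi^2)$, and hence $\tau\le36\Lambda$. ∎

### 3.3 Attaining the bound

Explicit polynomials attain (12) asymptotically. They are constructed in Appendix C.

**Lemma 4.** *Fix $a>0$ and $0<\delta<1/2$. For large $L$ there are a real polynomial $P(z_1,z_2)$ of degree $O(L^{3/2})$ and a set $E$ of area at most $e^{-L}$ such that, uniformly for real $0<|z_1|,|z_2|\le1$:*

*(i) $|P|\le e^{o(L^2)}$ and $\chi P\ge-e^{-aL^2/2+o(L^2)}$.*

*(ii) If $z\notin E$, $|z_1|=e^{-Ls}$, $|z_2|=e^{-Lu}$ and $s,u\le1$, then*

$$
\log|P(z)|\ge L^2\Big(W_a\big((s+\delta)(u+\delta)\big)-\frac a2-o(1)\Big).
$$

*Proof of Theorem 3.* **Upper bound in (c).** We can write, almost everywhere,

$$
y=\prod_i\chi(A_i,B_i)\prod_j\operatorname{sign}C_j.\tag{13}
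$$

Here $A_i,B_i,C_j$ are nonzero affine functions bounded by $1$ on $\Omega$. Each pair $A_i,B_i$ has independent gradients, and the sets $\{A_i=B_i=0\}$ are pairwise disjoint.

For a wedge this is clear. For a polygon, take at each vertex the convex wedge spanned by its two edges, and let the $C_j$ define the lines containing the edges. For each edge, its line and its two rays cover the edge three times and the rest of the line twice. So the product changes sign exactly across the edges. A constant factor $C_j=\pm1$ fixes the overall sign.

Fix $a>1/4$, and put $\gamma=W_a(1/4)/4>0$ and $F=\prod_iP(A_i,B_i)\prod_jC_j$. Let $G$ be the set where $|A_iB_i|\ge e^{-L}$, $|C_j|\ge e^{-L}$ and $(A_i,B_i)\notin E$ for all $i,j$. Then $\mu(\Omega\setminus G)=O(Le^{-L})$.

At a point of $G$, the argument of $W_a$ in Lemma 4(ii) is at most $(1/2+\delta)^2$ for every $i$. For all but at most one $i$, we have $\max(|A_i|,|B_i|)\ge c$, and then the argument is at most $2\delta$. Since $W_a(0)=a/2$, a small enough $\delta$ gives

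$$
|F|\ge e^{(3\gamma-a/2)L^2}\quad\text{on }G.
$$

By (13) and Lemma 4(i), $yF\ge-e^{-aL^2/2+o(L^2)}$ almost everywhere. Hence $p=e^{(a/2-\gamma)L^2}F$ satisfies, almost everywhere,

$$
yp\ge-1,\qquad yp\ge e^{2\gamma L^2}\ \text{on }G,\qquad |p|\le e^{aL^2/2}.
$$

Its degree $n$ is $O(L^{3/2})$, so $\Phi(n)=o(L^2)$. By Lemma 1(b), $h=w_np$ has $\|h\|_{\mathcal H}^2\le e^{(a+o(1))L^2}$ and $\mathcal R(h)=O(Le^{-L})$.

Take $L^2=(\log t)/a'$ with $a'>a$. Then (2) gives $\mathcal R(f_t)=O(Le^{-L})$. Since $a'$ can be any number above $1/4$,

$$
\mathcal R(f_t)\le\exp\big(-(2-o(1))\sqrt{\log t}\big).\tag{14}
$$

**Upper bound in (b).** We adapt the construction of [New64, BRS95]. Write $y=\Psi(\operatorname{sign}q_1,\dots,\operatorname{sign}q_m)$ almost everywhere. Here $\Psi$ takes values $\pm1$, and the $q_i$ are nonzero polynomials bounded by $1$ on $\Omega$. Put

$$
R(z)=\prod_{j=0}^J(z+2^{-j})^{2m},\qquad F=\sum_{\sigma\in\{\pm1\}^m}\Psi(\sigma)\prod_iR(\sigma_iq_i).
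$$

On $[-1,1]$ we have $0\le R\le2^{O(J)}$. For $2^{-J}\le z\le1$, the factor with $2^{-j}\le z\le2^{1-j}$ shows that $R(-z)\le9^{-m}R(z)$. This has the following consequences.

- If all $|q_i|\ge2^{-J}$, then $yF\ge\frac12\prod_iR(|q_i|)>0$.
- If all $|q_i|\ge2^{-J/(4m)}$, then $yF\ge2^{-mJ^2/2-O(J)}$. By the Remez inequality, this case occurs outside a set of measure $O(e^{-cJ})$.
- If some $|q_i|<2^{-J}$, then $R(\pm q_i)\le\prod_j2^{2m(1-j)}$, and so $|F|\le2^{-mJ^2+O(J)}$.

The degree $n$ of $F$ is $O(J)$. Thus $h=2^{3mJ^2/4}w_nF$ has risk $O(e^{-cJ})$ and norm $e^{O(J^2)}$. Taking $J$ to be a small multiple of $\sqrt{\log t}$ in (2) gives, for large $t$,

$$
\mathcal R(f_t)\le\exp\big(-c_1\sqrt{\log t}\big).\tag{15}
$$

**Lower bounds.** Multiply the coordinates $\zeta$ by a large constant. Then $\zeta^{-1}$ maps the closed unit polydisc holomorphically into $U$, and maps its real part into the neighborhood of the corner. For $f\in\mathcal H$, put

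$$
g(z_1,z_2)=\pm\kappa f\big(\zeta^{-1}(z_1,z_2,z'')\big),
$$

with the sign from the definition of the corner. By (1), Fubini's theorem and Markov's inequality, we can choose $z''\in(-1,1)^{d-2}$ so that

$$
\sup|g|\le C\|f\|_{\mathcal H},\qquad\int(1-\chi g)_+\le C\mathcal R(f),\qquad|\{\chi g\le0\}|\le C\operatorname{err}(f).
$$

Part (a) follows from Lemma 3 with $L=\log(1/\epsilon)$ and $\tau=1$, together with (2).

For (b), take $f=f_t$ and $L=c_1\sqrt{\log t}$. By (2) and (15), the first two hypotheses of Lemma 3 hold with $\Lambda=1/(2c_1^2)$. So $\operatorname{err}(f_t)\le e^{-\tau L}$ cannot hold along any sequence if $\tau>36\Lambda$.

For (c), take $L=2\sqrt{\log t}$. By (2) and (14), those hypotheses hold with exactly $\Lambda=1/8$. So $\operatorname{err}(f_t)\le e^{-\tau L}$ cannot hold along any sequence if $\tau>1$. Together with (1), this completes the proof. ∎

**Remark 3.2 (From risk to error).** A lower bound on the risk does not by itself bound the error from below. The last step works because gradient descent attains the optimal constant $1/8$. At that constant, Step 4 of Lemma 3 leaves no room for additional correct signs.

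**Remark 3.3 (EigenPro).** Standard kernels enter the proofs only through Lemma 1, which survives passage to an equivalent norm. The exact EigenPro preconditioner of [MB17], at any fixed rank, makes just such a change. So Theorems 1–3 hold for it with the same exponents and leading constants.

## 4 Related work

**Limitations of smooth kernels.** Slow $L^2$ approximation by balls of $\mathcal H$ goes back to Smale and Zhou [SZ03]. Cucker and Zhou [CZ07, Chapter 6] show that polynomial decay of the approximation error forces a $C^\infty$ target. With (2), this already removes the eigenfunction condition of [MB17].

Belkin [Bel18] bounds the fat-shattering dimension of these balls. He notes that their sign patterns are unrestricted, and conjectures that most random labelings of a sample are out of reach of gradient descent. We treat specific labelings of the population instead. None of these earlier results bounds the classification error of such a labeling from below. Polynomial classification rates are possible when the bandwidth is allowed to shrink [SS07]; our kernel is fixed.

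**Inverse theorems.** Theorem 1 is modeled on results of Gonchar and Dolzhenko, who derived differentiability almost everywhere from fast rational approximation (see [Dol62]). Removing a neighborhood of the complex singularities, as in Lemma 2, is a device used by Yomdin [Yom08].

**Intersections of halfspaces.** The obstruction (4) goes back to Minsky and Papert [MP69]. Beigel, Reingold and Spielman [BRS95] used Newman's approximation [New64] to sign-represent an intersection of two majorities in logarithmic degree. Sherstov [She13] proved the matching lower bound. Bun and Juvekar [BJ26] bound the average margin of sign representations of intersections in their work on sign rank. Theorem 3 concerns the kernel norm and the actual iterates, and it identifies the leading constant.

**Amoebas.** Inequality (8) is the main external input. Mikhalkin and Rullgård [MR01] showed that Harnack curves are its extremal case. The product of four signs in (9), and the product over roots of unity in Appendix C, come from the theory of these curves and of dimers [KOS06]. The comparison in Step 3 is an instance of the Monge–Ampère obstacle problem [Sav05].

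## 5 Conclusion and perspective

The computational cost of a smooth kernel persists when only signs matter, but its size depends strongly on the loss. On a polygon, the square loss needs a stretched exponential number of steps, while the logistic loss needs $\epsilon^{-(1/4+o(1))\log(1/\epsilon)}$.

Our results concern infinite data, fixed dimension and step sizes in the descent regime. We do not know whether the exponent $2$ in Theorem 2 is sharp. The leading constant for general polytopes in dimension three and higher also remains open.

## Appendix A. Standard kernels

*Proof of Lemma 1.* Write $k(x,z)=k_0(|x-z|)$. For a unit vector $e$, the reproducing property gives

$$
|\partial_e^jf(x)|\le|k_0^{(2j)}(0)|^{1/2}\|f\|_{\mathcal H}.
$$

So $|\partial_e^jf|/j!$ is at most $C^j(j!)^{-1/2}\|f\|_{\mathcal H}$ for the Gaussian, and at most $C^j\|f\|_{\mathcal H}$ for inverse multiquadrics. Taylor's formula gives (a). Polarization gives analyticity.

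In the space of the kernel $G_\gamma=e^{-\gamma|x-z|^2}$ we have [SC08, §4.4]

$$
\Big\|e^{-\gamma|x|^2}\sum_\alpha q_\alpha x^\alpha\Big\|^2=\sum_\alpha q_\alpha^2\,\frac{\alpha!}{(2\gamma)^{|\alpha|}}.
$$

Take $\gamma=\sigma^{-2}$ for the Gaussian and $\gamma=n$ otherwise. Put

$$
w_n(x)=e^{-\gamma|x|^2}\sum_{0\le j\le\gamma}\frac{(\gamma|x|^2)^j}{j!}.
$$

Markov's inequality for a Poisson variable gives $1/2\le w_n\le1$ on $\Omega$. The polynomial $q=e^{\gamma|x|^2}w_np$ has degree at most $n+2\gamma$. Since $\Omega$ contains a cube, its coefficients are at most $e^{Cn}\sup_\Omega|p|$. This proves (b) in the norm of $G_\gamma$.

An inverse multiquadric is a constant multiple of $\int_0^\infty\gamma^{\beta-1}e^{-\sigma^2\gamma}G_\gamma\,d\gamma$. For $n\le\gamma\le2n$, the Fourier transforms satisfy $\widehat G_\gamma\ge2^{-d/2}\widehat G_n$. Hence $\widehat k\ge e^{-Cn}\widehat G_n$. Passing from the norm of $G_n$ to that of $\mathcal H$ therefore costs at most a factor $e^{Cn}$. ∎

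## Appendix B. Sections of polynomial classifiers

*Proof of Lemma 2.* We may assume $p\ne0$. Let $q$ be the product of the distinct real irreducible factors of $p$ other than $x_d$ and $x_d-1$. Put

$$
Z(x')=q(x',0)\,q(x',1)\operatorname{Res}_{x_d}(q,\partial_dq),
$$

omitting the resultant if $q$ does not involve $x_d$. This is a nonzero polynomial of degree $D'\le CD^2$.

Let $\delta'=4d\delta$. If $R$ has degree at most $D'$, the subset of the unit cube where $|\partial_iR|>|R|/\delta'$ has measure at most $2D'^2\delta'$. Indeed, on a line in direction $i$, such a point lies within $D'\delta'$ of a complex root.

Remove these sets for all $i$ and all derivatives $R=\partial^\alpha Z$. Remove also the $\delta$-neighborhood of the boundary of the cube. The total measure removed is at most $CD^C\delta$. At a remaining point, $|\partial^\alpha Z(x')|\le(\delta')^{-|\alpha|}|Z(x')|$ for all $\alpha$. Hence $Z(x')\ne0$, and

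$$
|Z(x'+h)/Z(x')-1|\le e^{1/2}-1<1\qquad(h\in\mathbb C^{d-1},\ |h|\le2\delta).
$$

On this ball the roots of $q(x'+h,\cdot)$ are simple, depend holomorphically on $h$, and omit the values $0$ and $1$. Apply Schottky's theorem on complex lines through the center. It shows that each root lying in $(0,1)$ at $h=0$ is bounded by an absolute constant for $|h|\le\delta$.

For real $h$, these roots remain real and ordered, and no other root enters $(0,1)$. The sign of $p$ is constant between consecutive graphs. So $\psi$ equals $\pm1$ plus a combination of at most $D$ such roots, with coefficients in $\{0,\pm2\}$. ∎

## Appendix C. The extremal polynomials

*Proof of Lemma 4.* Let $n\sim L^{3/2}$ be an even integer. Put

$$
\gamma=\frac{aL^2}{2n^2},\qquad\rho=e^{-\gamma},\qquad b(\xi)=\frac{\rho-\xi}{1-\rho\xi},
$$

and define

$$
P_0(x_1,x_2)=\prod_{\xi^n=x_1}\big((\rho-\xi)^n-x_2(1-\rho\xi)^n\big),\qquad P(z)=P_0(e^{-\delta L}z).
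$$

By symmetry in the roots $\xi$, $P_0$ is a real polynomial of degree at most $n$ in each variable. On the unit torus $|\rho-\xi|=|1-\rho\xi|$, so $|P_0|\le2^n|1-\rho^nx_1|^n\le4^n$. The maximum principle gives the first bound in (i).

From now on, $x=e^{-\delta L}z$ is real. Since $\rho^n=e^{-O(\sqrt L)}$, we have $|x_1|,|x_2|\le\rho^n/2$. Moreover,

$$
P_0(x)=(\rho^n-x_1)^n\prod_{\xi^n=x_1}\Big(1-\frac{x_2}{b(\xi)^n}\Big),\qquad(\rho^n-x_1)^n=e^{-aL^2/2+O(n)}.\tag{16}
$$

We also use the identity $1-|b(\xi)|^2=(1-\rho^2)(1-|\xi|^2)/|1-\rho\xi|^2$. It shows that, for fixed $|\xi|<1$, the modulus $|b(\xi)|$ is less than $1$ and increases with $|\arg\xi|$.

*The sign.* Conjugate pairs of roots contribute nonnegative factors to (16). If $x_1<0$, there are no real roots, so $P_0\ge0$.

If $x_1>0$, the real roots are $\pm r$ with $r=x_1^{1/n}$. The factor at $-r$ is positive because $b(-r)\ge\rho$. So $P_0$ is a nonnegative multiple of $1-x_2/b(r)^n$.

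Hence $\chi P_0<0$ is possible only if $x_1>0$ and $0<x_2<b(r)^n$. In that case every factor of the product in (16) has modulus at most $2$. This gives the second bound in (i).

*The size.* Put $s'=s+\delta$ and $u'=u+\delta$, both in $[\delta,2]$. The roots are $\xi=e^{-\omega}$ with $\omega=L(s'+i\theta)/n$. Here $\theta$ runs through a progression of step $2\pi/L$ in $(-\pi n/L,\pi n/L]$. Set $\psi_L(\theta)=-(n/L)\log|b(\xi)|$, so that

$$
|x_2/b(\xi)^n|=e^{L(\psi_L(\theta)-u')}.
$$

For bounded $\theta$, we have $\omega\to0$ and $\gamma/\omega\to0$. The identity $b(\xi)=\sinh\frac{\omega-\gamma}2\big/\sinh\frac{\omega+\gamma}2$ then gives $\log b(\xi)=-(2+o(1))\gamma/\omega$. Therefore

$$
\psi_L(\theta)=\frac{as'}{s'^2+\theta^2}+o(1),\tag{17}
$$

uniformly in $s'$ and in bounded $\theta$. Since $\psi_L$ decreases with $|\theta|$, there is a constant $\Theta$ such that $\psi_L(\theta)\le\delta/2$ for $|\theta|\ge\Theta$.

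Call a root *critical* if $1/2<|x_2/b(\xi)^n|<2$. By (17), the corresponding values of $\theta$ lie in two intervals of length $o(1)$. So there are $o(L)$ critical roots, uniformly in $s'$ and $u'$.

Let $E$ be the set of $z\in[-1,1]^2$ for which $|x_2-b(\xi)^n|<e^{-2L}$ for some root $\xi$. Its area is at most $4ne^{(\delta-2)L}\le e^{-L}$. Off $E$, each critical factor in (16) has modulus at least $e^{-2L}$, because $|b(\xi)|\le1$. Every other factor has modulus at least $\frac12\max(1,|x_2/b(\xi)^n|)$. Thus

$$
\log|P(z)|\ge-\frac{aL^2}2+L\sum_\theta\big(\psi_L(\theta)-u'\big)_+-o(L^2).
$$

By (17), the middle term is a Riemann sum equal to

$$
\frac{L^2}{2\pi}\int_{\mathbb R}\Big(\frac{as'}{s'^2+\theta^2}-u'\Big)_+d\theta+o(L^2)=L^2\,W_a(s'u')+o(L^2).
$$

This proves (ii). ∎
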